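\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1.}}}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Freezing Instead of Burning:\\When Patient Parties Can Buy and Sell Physical Goods Securely on the Blockchain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice wants to buy a physical good from Bob and pay on a programmable blockchain. Both can see whether the good arrives, but no contract can, and they do not want an arbiter. Goharshady showed that Bob can then extort Alice by posting bonds in auxiliary contracts. That result assumes that the escrow terminates. We ask what happens if disputed money is instead frozen with no deadline. Our parties are risk-neutral, keep control of their keys, and value a coin in the distant future at a fraction $\beta$ of a coin today. The original model has $\beta=1$, while exponential discounting has $\beta=0$. For a good of price $x$, we prove that a secure escrow with total deposit $P$ exists if and only if $(2\beta-1)P\ge x$. Security means that, for every $\varepsilon>0$, honest trade is the outcome of a subgame-perfect $\varepsilon$-equilibrium in which withholding the good earns Bob at most $\varepsilon$. Both parties may have any finite wealth and deploy arbitrary deterministic auxiliary contracts at any time. The lower bound covers deterministic escrows that are funded in advance, read only their own calls, and accept calls only after both parties have had time to make threats. If the inequality is strict and each party follows the protocol with some positive probability, however small, then every Nash equilibrium of our escrow results in delivery and the honest expected payoffs, even if auxiliary contracts use randomness and secrets.
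\end{abstract}

\section{Introduction}

\paragraph{Two-party Escrows} A smart contract can hold a buyer's money, but it cannot tell whether a parcel has arrived. The usual remedy is a mediator who settles disputes~\cite{goldfeder}. BitHalo~\cite{bithalo} and its variants try to do without one. The buyer Alice and the seller Bob both make deposits, and the deposits are destroyed unless the two agree on what happened.

\paragraph{Extortion} Goharshady~\cite{goharshady} showed that this design rewards whoever commits first. Bob can keep the good and lock a large bond in auxiliary contracts that return it only if he insists that he delivered. A rational Alice then pays in order to save her deposit. The attack extends to every escrow satisfying six axioms, and the conclusion drawn in~\cite{goharshady} is that one must accept irrationality, extortion, or a third party.

\paragraph{Known Defenses} Existing positive results change the setting. Asgaonkar and Krishnamachari~\cite{ak} treat digital goods, whose hash the contract can check. Schwartzbach~\cite{schwartzbach} uses a fallible arbiter. Matsushima and Noda~\cite{mn} need no arbiter and exploit a small chance of honesty, but their parties cannot deploy auxiliary contracts. Hall-Andersen and Schwartzbach~\cite{has} model such contracts as absolute commitments in finite games. In that model, Landis and Schwartzbach~\cite{ls} prove that the escrow of~\cite{schwartzbach} is resilient and that of~\cite{ak} is not. We know of no published escrow for physical goods that provably resists auxiliary contracts without a third party.

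\paragraph{Burning and Freezing} One of the six axioms says that the escrow terminates by a fixed time. It looks harmless, since money that is locked forever is worth no more than money that is burned. \emph{Does it matter whether an escrow burns disputed money or freezes it?} It turns out to be decisive. Bob can prove in finite time that he let the money burn. He can never finish proving that he left it frozen. A bond influences him only while he expects to get it back, so it can support a promise to hold out for a long time, but not a promise to hold out forever.

\paragraph{Patience} This defense requires the victim to wait. There is no discounting in~\cite{goharshady}, which is an idealization of an escrow held in an asset whose yield compensates for the delay. We allow general discounting, common to both parties, and write $\beta$ for the limiting present value of a coin received in the distant future.

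\paragraph{Earlier Ideas} An escrow that either side can release to the other at any time was proposed by Nakamoto~\cite{nakamoto}. Ours adds deposits and a penalty for lateness. Commitment through self-imposed penalties goes back to Schelling~\cite{schelling}; see~\cite{jw,so} for conditional payments in finite games. Open-ended trade has been studied in the hold-up problem~\cite{ww}. One of our proofs lets a rational party imitate an honest one, as in reputation theory~\cite{fl,ag}. Another adapts the transfinite elimination of plays used by Flesch et al.~\cite{flesch} and Bruy\`ere et al.~\cite{bruyere} to construct equilibria of infinite games. We need an equilibrium that protects the wronged party, and we prove its existence from scratch.

\paragraph{Our Contribution} We consider risk-neutral parties who both observe the delivery, always retain the ability to call the escrow, and can both deploy auxiliary contracts with any finite amount of money. For a price $x$ and a total deposit $P$, we prove the following:
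\begin{compactitem}
\item If $(2\beta-1)P\ge x$, a simple \emph{freezing escrow} supports honest trade as a subgame-perfect $\varepsilon$-equilibrium, for every $\varepsilon>0$, against all deterministic auxiliary contracts. With indivisible coins and no discounting, the equilibrium is exact (Theorem~\ref{thm:spe}).
\item If $(2\beta-1)P>x$ and each party follows the protocol with probability $\eta>0$, then every Nash equilibrium has delivery and the honest expected payoffs. Auxiliary contracts may use randomness and secrets. The deposits depend neither on $\eta$ nor on the parties' wealth (Theorem~\ref{thm:all}).
\item The bound is exact among deterministic escrows that are funded in advance, read only their own calls, and leave both parties time to make threats. Every secure escrow of this kind has $\beta>1/2$ and must be able to keep at least $x/(2\beta-1)$ frozen forever (Theorem~\ref{thm:main}). This extends the impossibility of~\cite{goharshady} to victims who answer with contracts of their own.
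\end{compactitem}

In summary, the trilemma of~\cite{goharshady} has a fourth option. With the undiscounted payoffs of that paper, the classical deposits suffice for secure trade, provided that a dispute has no deadline.

\section{Escrows on an Open Blockchain}\label{sec:model}

In this section, we specify a game that contains the escrow together with all auxiliary contracts. We then define security.

\subsection{Specification of the Game}

The good has price $x$, is worth $v$ to Alice, and costs Bob $c$, where $0<c<x<v$. The parties first pay deposits $D_A,D_B\ge0$ to the escrow. We call $P=D_A+D_B$ the \emph{pot}. Each party also has a wallet with a finite amount of money.

There are rounds $t=1,2,\ldots$. Bob moves in odd rounds and Alice in even rounds. In round~1, Bob delivers the good ($\theta=1$) or withholds it ($\theta=0$). Both parties see $\theta$, but no contract does. In every round, the mover may send the rest of the blockchain a message, together with money from their wallet. From round~4 on, the mover also makes a \emph{call} to the escrow, chosen from a finite set that includes doing nothing. Thus, each party can make a threat and receive an answer before the calls begin. All moves are public.\footnote{To avoid questions of measurability, messages come from a countable set and amounts lie in a countable subfield of $\mathbb R$ containing all parameters.}

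\paragraph{Payoffs} A coin in round $t$ has present value $\delta_t$, where
\[
1=\delta_1=\dots=\delta_5\ge\delta_6\ge\dots>0,\qquad \beta=\lim_{t\to\infty}\delta_t .
\]
Let $w_i(t)\ge0$ be the content of party $i$'s wallet after round $t$. The \emph{balance} of $i$ after round $t\ge1$ is
\[
b_i(t)=\theta v_i-D_i+\sum_{\tau=1}^{t}\delta_\tau\bigl(w_i(\tau)-w_i(\tau-1)\bigr),
\]
where $v_A=v$ and $v_B=-c$. Each party maximizes the expectation of the \emph{payoff} $u_i=\liminf_t b_i(t)$. With $\beta=1$ and finitely many transfers, this is the payoff of~\cite{goharshady} plus the value or cost of the good.

\paragraph{The Escrow} An \emph{escrow} is a deterministic rule that maps the calls made so far to non-negative payments into the two wallets. On every run, it pays at most $P$ in total. We require that it can complete a sale: some sequence of calls, called the \emph{script}, ends in a round $L$ with $\delta_L=1$ and pays $D_A-x$ to Alice and $D_B+x$ to Bob. We do not require termination.

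The \emph{reserve} $R(q)$ after a finite sequence $q$ of calls is the supremum of the total amount that the escrow can still pay on a continuation of $q$. Frozen money counts toward the reserve and burned money does not. The reserve never increases along a run.

\paragraph{The Environment} The rest of the blockchain is the \emph{environment}. After each move, it pays non-negative amounts into the wallets, as an arbitrary function of the on-chain history. The only restriction is that it has never paid out more in total than it has received. This covers bonds, bribes, ransoms, and contracts that inspect or counteract other contracts.

An environment is \emph{programmable} if it consists of contracts that the parties can deploy at will, each of which controls only the money paid into it and can read the escrow's calls.

\paragraph{Conservation of Money} If $f_\tau$ is a sequence with partial sums $S_\tau$, then
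\[
\sum_{\tau\le t}\delta_\tau f_\tau=\delta_tS_t+\sum_{\tau<t}(\delta_\tau-\delta_{\tau+1})S_\tau,
\]
which is a convex combination of the partial sums. The total amount of money is finite, so the balances are uniformly bounded. Moreover, a family of contracts that never pays out more than it has received has a non-positive net present value to the two parties together. Since the escrow pays at most $P$, every play satisfies
\begin{equation}\label{eq:cons}
u_A+u_B\le\theta(v-c).
\end{equation}

\subsection{Definition of Security}

A pair of possibly randomized strategies is a \emph{subgame-perfect $\varepsilon$-equilibrium} if, after every history, neither party can gain more than $\varepsilon$ by changing their strategy. An escrow is \emph{secure} if, for every environment, all initial wallets and every $\varepsilon>0$, there is such an equilibrium with two properties:
\begin{compactitem}
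\item \textbf{Trade}: On the equilibrium path, Bob delivers, nobody uses the environment, and the payoffs are $v-x$ for Alice and $x-c$ for Bob.
\item \textbf{No Extortion}: After any first move in which Bob withholds the good, his expected payoff is at most $\varepsilon$.
\end{compactitem}
The first property also excludes profitable extortion by Alice, since it would be a deviation from the equilibrium. The slack $\varepsilon$ is needed when money is divisible. For example, nobody can behave optimally toward a contract that pays $1-1/t$ when it is claimed in round $t$.

\section{Freezing Escrow}\label{sec:freeze}

We now present the contract, explain why the known attack fails against it, and prove that it is secure.

\subsection{Specification of the Freezing Escrow}

Suppose that $(2\beta-1)P\ge x$, which implies $\beta>1/2$ and $P\ge x$. Let $d=(P-x)/2$. Alice deposits $x+d$ and Bob deposits $d$. The contract has a single function, \emph{yield}. Alice yields to confirm the delivery, and Bob yields to give a refund. The first party to yield closes the contract, and later calls have no effect. The pot is divided as follows:
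\begin{center}
\begin{tabular}{|l||c|c|}\hline
Time of yielding & Yielding party & Other party\\ \hline\hline
Round 4 or 5 & $d$ & $x+d$\\ \hline
Any later round & $P-(x+d)/\beta$ & $(x+d)/\beta$\\ \hline
\end{tabular}
\end{center}
As long as nobody yields, the contract stays open. Define
\[
\kappa=\beta P-(x+d)=\tfrac12\bigl((2\beta-1)P-x\bigr)\ge0 .
\]
Since $\beta\le\delta_t\le1$, the table gives two facts:
\begin{compactitem}
\item[(F1)] The party who yields receives a present value between $\kappa$ and $d$.
\item[(F2)] The other party receives a present value of at least $x+d$.
\end{compactitem}

The \emph{debtor} is Alice if $\theta=1$ and Bob if $\theta=0$. The other party is the \emph{creditor}. Each history has one \emph{honest move}. It sends nothing to the environment, delivers the good if the round is~1, and yields exactly when the mover is the debtor, the contract is open and the round is at least~4. The \emph{honest strategy} always makes the honest move. If both parties use it, the contract closes in round~4 with payoffs $(v-x,x-c)$.

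\subsection{The Auxiliary Contract Attack Revisited}

Take $\beta=1$ and $P=3x$. The deposits are $2x$ and $x$, and the possible net transfers are $(-x,x)$, $(0,0)$ and $(-2x,-x)$. These are exactly the deposits and outcomes of the classical contract attacked in~\cite{goharshady}.

Suppose that Bob withholds the good and posts a bond that he forfeits by yielding. If the bond has a release date, Alice can wait until that date, after which Bob recovers $x$ by yielding. If it is released only when Alice yields, then against an Alice who waits, the bond is lost whatever Bob does, and again he gains by yielding.

These two cases are only an illustration. Bob can also renew his bonds forever, release them gradually, or mix them with bribes that Alice ought to accept. The proof has to cover every game that the parties can build on top of the escrow.

\subsection{Game-theoretic Analysis}

Fix an environment, the wallets and $\varepsilon>0$. We write $ha$ for the history $h$ followed by the move $a$, and $h\preceq g$ if $h$ is a prefix of $g$. Vectors are compared coordinatewise.

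\paragraph{Entitlements} For a non-empty history $h$, define the \emph{entitlement} $r_i(h)$ as the balance $b_i(h)$ plus a \emph{claim}. If the escrow is closed, both claims are $0$. If it is open, the creditor's claim is $x+d$, and the debtor's claim is the present value that the debtor would receive by yielding at their next opportunity. We have:
\begin{compactitem}
\item[(E1)] $r_i(h)\ge b_i(h)$, with equality if the escrow is closed.
\item[(E2)] $r_i(ha)\ge r_i(h)$, unless $a$ is a dishonest move of $i$.
\end{compactitem}
The first property is immediate. For the second, $i$ pays nothing in the move $a$, so the environment can only raise $b_i$. It remains to consider an open escrow. If it stays open, then either the other party moved, or $i$ is the creditor, or the round is at most~3. In each case the claim of $i$ is unchanged. If the other party yields, $i$ receives at least $x+d$ by (F2), which covers the claim by (F1). If $i$ yields honestly, then $i$ is the debtor and receives exactly the claim.

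Note also that after round~1, whatever Bob did,
\begin{equation}\label{eq:start}
r_A\ge\theta(v-x),
\end{equation}
and that $r=(v-x,x-c)$ at every non-empty history of the honest play.

\paragraph{Plans} Let $\rho_i(h)=\varepsilon\lfloor r_i(h)/\varepsilon\rfloor$. The vector $\rho$ takes values in a finite set $F$ and also satisfies (E2). A \emph{plan from $h$ with outcome $o\in F$} is an infinite play extending $h$ such that:
\begin{compactitem}
\item from some point on, all moves are honest and $\rho=o$;
\item $\rho(g)\le o$ at every history $g\succeq h$ of the play.
\end{compactitem}
The honest continuation of any non-empty history is a plan, since $\rho$ is non-decreasing along it. Every plan closes the escrow, because the debtor is eventually honest. By (E1), the payoff vector $u$ of a plan therefore satisfies
\begin{equation}\label{eq:plan}
u_i\ge o_i\ge\rho_i(g)\ge r_i(g)-\varepsilon
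\end{equation}
for both parties and all its histories $g\succeq h$.

\paragraph{Stable Plans} We next discard plans from which somebody has a profitable way out. By recursion on the ordinal $\lambda$, define sets $K_\lambda$ of pairs $(g,o)$, where $g$ is a non-empty history and $o\in F$:
\begin{compactitem}
\item A plan from $h$ with outcome $o$ is \emph{$\lambda$-blocked} if it has a history $g\succeq h$ with $(g,o)\in K_\nu$ for some $\nu<\lambda$.
\item $(g,o)\in K_\lambda$ if the mover $i$ at $g$ has a move $a$ such that every plan from $ga$ whose outcome $o'$ satisfies $o'_i\le o_i$ is $\lambda$-blocked. We call $a$ a \emph{witness}.
\end{compactitem}
The sets $K_\lambda$ increase with $\lambda$ and lie in a fixed set. Hence, some ordinal $\Lambda$ satisfies $K_\Lambda=\bigcup_{\nu<\Lambda}K_\nu$. A plan is \emph{stable} if it is not $\Lambda$-blocked.

\paragraph{Existence of Stable Plans} We claim that there is a stable plan from every non-empty history. Let a \emph{trap} be a pair $(g,\ell)$, where $\ell$ maps $F$ to ordinals, such that for each $o$, every plan from $g$ with outcome $o$ is $\ell(o)$-blocked. If the claim fails at $h$, then $h$ and the constant map $\Lambda$ form a trap.

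List the $|F|$ values of each $\ell$ in non-increasing order and compare the lists lexicographically. This well-orders the lists, so we can choose a trap $(g,\ell)$ with the least list.

Say that $o$ is \emph{exposed} at a history $g'$ if $o\ge\rho(g')$ and $(g',o)\in K_\lambda$ for some $\lambda<\ell(o)$. The honest continuation of $g$ is a plan, so its outcome is exposed at one of its histories. Let $g'\succeq g$ be the first history of this continuation at which any outcome is exposed. Let $i$ be the mover at $g'$ and $j$ the other party. Among the outcomes exposed at $g'$, choose $o^*$ with the largest coordinate $o^*_i$. Take $\lambda<\ell(o^*)$ with $(g',o^*)\in K_\lambda$, and a witness $a$. Define
\[
\ell'(o)=\begin{cases}\lambda&\text{if }o_i\le o^*_i,\\ \ell(o)&\text{otherwise.}\end{cases}
\]

We show that $(g'a,\ell')$ is a trap. Let $p$ be a plan from $g'a$ with outcome $o$. If $o_i\le o^*_i$, then $p$ is $\lambda$-blocked because $a$ is a witness. Otherwise, $o_i>o^*_i\ge\rho_i(g')$, and (E2) gives $o_j\ge\rho_j(g'a)\ge\rho_j(g')$. Since $\rho$ is non-decreasing from $g$ to $g'$, the play $p$ is also a plan from $g$. As $(g,\ell)$ is a trap, $o$ is exposed at some history $g''\succeq g$ of $p$. This history cannot precede $g'$, by the choice of $g'$, and cannot equal $g'$, by the choice of $o^*$. Thus $g''\succeq g'a$, and $p$ is $\ell'(o)$-blocked as a plan from $g'a$.

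The map $\ell'$ arises from $\ell$ by resetting some values to $\lambda$, and at least one of these values exceeded $\lambda$. So the values of $\ell'$ above $\lambda$ form a proper sub-multiset of those of $\ell$, and the list of $\ell'$ is smaller. This contradiction proves the claim.

\paragraph{The Equilibrium} For every history $g$, including the empty one, and every move $a$ at $g$, choose a stable plan $\pi(ga)$ from $ga$ whose outcome is smallest in the coordinate of the mover at $g$. The parties start by following the honest play. Whenever somebody departs from the current play by making a move $a$ at $g$, both switch to $\pi(ga)$.

Suppose that the current play is a stable plan with outcome $o$ and that $i$ departs from it at $g$ with the move $a$. Stability and the choice of $\Lambda$ give $(g,o)\notin K_\Lambda$. Hence, some stable plan from $ga$ has an outcome $o'$ with $o'_i\le o_i$, and so does $\pi(ga)$. In other words, \emph{a departure from a stable plan never raises the deviator's coordinate of the current outcome.}

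\paragraph{Deviations off the Honest Play} At a history off the honest play, the current play is a stable plan, say with outcome $o$. By~\eqref{eq:plan}, following it gives party $i$ at least $o_i$. Let $i$ deviate in any way, possibly infinitely often. At every later history $g$, the current outcome $o'$ satisfies $o'_i\le o_i$, so
\[
b_i(g)\le r_i(g)\le o'_i+\varepsilon\le o_i+\varepsilon .
\]
Therefore, $i$ gains at most $\varepsilon$. This bound holds on every play, so it also covers randomized deviations.

\paragraph{Deviations from the Honest Play} Suppose that $i$ first leaves the honest play at $g$ with the move $a$, and let $j$ be the other party. By the previous paragraph, $i$ obtains at most $\varepsilon$ more than in $\pi(ga)$. Applying~\eqref{eq:cons} and~\eqref{eq:plan} to $\pi(ga)$, the payoff of $i$ is at most
\[
\theta(v-c)-r_j(ga)+2\varepsilon .
\]
If $\theta=1$, then $r_j(ga)$ is at least the honest payoff of $j$, by~\eqref{eq:start} if $g$ is empty and by (E2) otherwise. The honest payoffs sum to $v-c$, so $i$ gains at most $2\varepsilon$. If $\theta=0$, then $i$ is Bob and $g$ is empty. By~\eqref{eq:start}, his entire payoff is at most $2\varepsilon$.

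We have thus constructed a subgame-perfect $2\varepsilon$-equilibrium that satisfies Trade and, with slack $2\varepsilon$, No Extortion. Finally, if $\beta=1$ and all amounts are multiples of a fixed unit, then $r$ itself takes finitely many values. The whole argument then applies with $\rho=r$ and $\varepsilon=0$. This proves our first theorem.

\begin{theorem}\label{thm:spe}
If $(2\beta-1)P\ge x$, then the freezing escrow with pot $P$ is secure. The equilibria can be chosen to be pure and to give each party $i$ at least $r_i(h)-\varepsilon$ after every non-empty history $h$. If $\beta=1$ and all amounts of money are multiples of a fixed unit, this also holds with $\varepsilon=0$.
\end{theorem}

\section{Freezing Escrow with a Little Doubt}\label{sec:doubt}

Theorem~\ref{thm:spe} provides one good equilibrium. By itself, no contract can force the parties to pay attention to the delivery: the subgames after $\theta=0$ and $\theta=1$ differ only by constants in the payoffs, so they have the same equilibria. We now show that any doubt about the other side removes this difficulty.

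In this section, assume that $(2\beta-1)P>x$, so that $\kappa>0$. We also allow the environment to use randomness, hide the messages it receives, and send private signals. On every play, it must still pay out no more than it has received.

\subsection{Nobody Holds Out Forever}

A \emph{belief} is a probability distribution over the other party's strategies. Let $\sigma$ be an $\varepsilon$-best response of party $i$ to any belief, where $\varepsilon\ge0$. In the resulting random play, let $N$ be the event that the escrow never closes.

For a round $T\ge4$ in which $i$ moves, consider the strategy that follows $\sigma$ before round $T$, yields in round $T$, and pays nothing from round $T$ on. Couple its play with that of $\sigma$ so that they agree before round $T$. On the event $N$, the escrow is still open at that point. By (F1), the new strategy earns at least $b_i(T-1)+\kappa\mathbf 1_N$. Hence,
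\[
\E[b_i(T-1)]+\kappa\Pr[N]\le\E[u_i]+\varepsilon ,
\]
where all quantities refer to the play of $\sigma$. The balances are bounded, so Fatou's lemma gives $\liminf_T\E[b_i(T-1)]\ge\E[u_i]$. We conclude that
\begin{equation}\label{eq:never}
\Pr[N]\le\varepsilon/\kappa .
\end{equation}

If the belief gives probability at least $\eta>0$ to the honest strategy, then against an honest opponent $N$ has probability at most $\varepsilon/(\eta\kappa)$. An honest creditor never yields, so outside $N$ the debtor yields and (F2) applies. Outside $N$, an honest Bob thus obtains at least $x-c$, and an honest Alice who did not receive the good obtains at least $0$. An honest Alice who did receive it yields in round~4 and obtains at least $v-x$.

\subsection{Analysis of All Equilibria}

For $0<\eta<1$, consider the \emph{$\eta$-game}, in which each party is independently and secretly replaced by the honest strategy with probability $\eta$. A Nash equilibrium is a pair $(\sigma_A,\sigma_B)$ in which each $\sigma_i$ is a best response to the other party's mixture $\mu_j$, which plays honestly with probability $\eta$ and plays $\sigma_j$ otherwise.

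The honest pair is an equilibrium. Indeed, an honest opponent pays nothing to the environment, so a deviator gains no present value from it. From the escrow, Alice gets at most $d$. Bob gets $x+d$ if he delivers and at most $d$ otherwise, and $x>c$.

Now take any equilibrium, and let $\alpha$ be the probability of delivery under $\mu_B$. It does not depend on Alice's strategy, since Bob moves first. By the previous subsection with $\varepsilon=0$, the honest strategy earns Alice at least $\alpha(v-x)$ against $\mu_B$. Her best response $\sigma_A$ earns at least as much, and hence so does $\mu_A$. In the same way, Bob's honest strategy, $\sigma_B$ and $\mu_B$ all earn at least $x-c$ against $\mu_A$. By~\eqref{eq:cons},
\[
\alpha(v-x)+(x-c)\le\alpha(v-c).
\]
Since $x>c$, this forces $\alpha=1$, and all the lower bounds above are equalities. We have proved the following.

\begin{theorem}\label{thm:all}
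Let $(2\beta-1)P>x$ and $0<\eta<1$. Consider the freezing escrow with any finite wallets and any environment, possibly with randomness and hidden information.
\begin{compactenum}[(a)]
\item Suppose that one party is honest and the other plays an $\varepsilon$-best response to a belief that gives honesty probability at least $\eta$. With probability at least $1-\varepsilon/(\eta\kappa)$, the honest party obtains at least $\theta(v-x)$ if it is Alice, and at least $x-c$ if it is Bob.
\item The $\eta$-game has a Nash equilibrium. In every Nash equilibrium, the good is delivered with probability $1$ and the expected payoffs are $v-x$ and $x-c$.
\end{compactenum}
\end{theorem}

Part~(a) does not require anybody to be irrational. It only requires the would-be extortionist not to rule out that the victim will wait. In the classical contract, the same doubt reduces the proceeds of Bob's extortion from $x$ to $(1-2\eta)x$, which does not deter him when $\eta<c/(2x)$.

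\section{The Buyout Attack}\label{sec:attack}

We now show that both the freezing and the size of the pot are necessary. The attack of~\cite{goharshady} does not immediately apply to our game, since it leaves the attacker's deposit exposed to a counter-threat. We use an offer that expires after one round and protects the attacker whether or not it is accepted.

\subsection{A General Attack on an Arbitrary Escrow}

Fix an escrow as in Section~\ref{sec:model}, a programmable environment, and a round $T\ge4$. For a sequence $q$ of calls in rounds $4,\ldots,T$, let $y_A(q)$ and $y_B(q)$ be the present values of the escrow's payments up to round $T$. Then
\begin{equation}\label{eq:pot}
y_A(q)+y_B(q)+R(q)\le P .
\end{equation}

Let $i$ be the attacker and $j$ the victim. Consider the finite zero-sum game of perfect information in which the parties choose $q$, the victim maximizes $y_j(q)+\delta_TR(q)$, and the attacker minimizes it. By backward induction, it has a value $s_j\ge0$ and pure optimal strategies. Let $\sigma$ be the attacker's optimal strategy.

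Suppose that $s_j<z\le P$. Let $M=P/\delta_T\ge P$, and give each party a wallet of at least $M$. Let $m_j\in[0,P]$ be the amount that the script pays the victim.

\paragraph{The Buyout Contract} The attacker deploys the following contract with a bond of $M$, and makes no other use of the environment in that move. Bob does so in round~1. Alice does so in round~2, after a first round in which the environment was not used. The victim can \emph{accept} in the next round by paying a bond of $P$. The contract takes no other payments.
\begin{compactitem}
\item If the victim accepts and both parties follow the script, then in round $L$ the contract pays $P+z-m_j$ to the victim and $M-z+m_j$ to the attacker.
\item If the victim accepts and somebody departs from the script, then at the first departure the contract pays $M+P$ to the other party.
\item If the victim does not accept, the contract waits until the end of round $T$. If the attacker's calls followed $\sigma$, it pays the attacker $M-y_i(q)/\delta_T$. Whatever is not paid out is burned.
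\end{compactitem}
All these payments are non-negative and are covered by the bonds.

Write $G_k=u_k+D_k-\theta v_k$ for the \emph{gain} of party $k$, i.e.~the payoff without the deposit and the good. By~\eqref{eq:cons}, we always have $G_i+G_j\le P$. Consider any subgame-perfect $\varepsilon$-equilibrium of the game after the deployment. Both parties remain free to deploy further contracts.

\paragraph{If the Victim Accepts} The attacker can follow the script and pay nothing more. This gives a gain of at least $P-z$ if the victim follows it too, and at least $P$ otherwise. Hence, after any accepting move,
\[
\E[G_i]\ge P-z-\varepsilon,\qquad \E[G_j]\le z+\varepsilon .
\]
Similarly, a victim who accepts, follows the script and pays nothing else gains at least $z$ if the attacker follows it too, and at least $M\ge z$ otherwise.

\paragraph{If the Victim Refuses} By following $\sigma$ and paying nothing more, the attacker gains at least
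\[
-M+y_i+\delta_T(M-y_i/\delta_T)=P-M .
\]
On any play in which the attacker follows $\sigma$, the escrow and the buyout contract together pay a present value of at most
\[
y_i+y_j+\delta_TR+(P-y_i)\le s_j+P .
\]
On any other play, they pay at most $P\le s_j+P$. The remaining contracts have a non-positive net present value. So every play satisfies $G_i+G_j\le s_j+P-M$. Hence, after any non-accepting move,
\[
\E[G_i]\ge P-M-\varepsilon,\qquad \E[G_j]\le s_j+\varepsilon .
\]

\paragraph{The Attacker's Gain} Let $\gamma$ be the probability of refusal. Since the victim can secure $z$, we have
\[
z-\varepsilon\le\gamma s_j+(1-\gamma)z+\varepsilon,
\]
so $\gamma\le2\varepsilon/(z-s_j)$. Combining the two bounds on $G_i$, the attacker's expected gain is at least
\begin{equation}\label{eq:gain}
P-z-\varepsilon-\frac{2\varepsilon M}{z-s_j},
\end{equation}
which tends to $P-z$ as $\varepsilon\to0$.

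\subsection{The Exact Threshold}

Suppose that the escrow is secure.

If $s_A<D_A$, choose $z$ strictly between them. Bob withholds the good and deploys the buyout contract. By~\eqref{eq:gain}, his payoff is bounded below by a quantity that tends to $P-z-D_B=D_A-z>0$. For small $\varepsilon$, this violates No Extortion.

If $s_B<D_B+x$, choose $z$ strictly between them. We have $z\le P$ because the script pays Bob $D_B+x$. After Bob's first move on the equilibrium path, Alice deploys the buyout contract. Her payoff is bounded below by a quantity that tends to $v-D_A+P-z=v+D_B-z>v-x$. For small $\varepsilon$, this deviation gains more than $\varepsilon$ over the payoff required by Trade.

Therefore, $s_A\ge D_A$ and $s_B\ge D_B+x$. Now let each party play the optimal strategy of the zero-sum game in which that party is the victim. The resulting sequence $q$ satisfies
\[
y_A(q)+\delta_TR(q)\ge D_A,\quad y_B(q)+\delta_TR(q)\ge D_B+x .
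\]
Adding these inequalities and subtracting~\eqref{eq:pot} gives
\begin{equation}\label{eq:freeze}
(2\delta_T-1)R(q)\ge x .
\end{equation}
Such a sequence exists for every $T\ge4$. Since $0\le R(q)\le P$, letting $T\to\infty$ gives $(2\beta-1)P\ge x$.

Both factors in~\eqref{eq:freeze} are positive, and neither decreases when $q$ is shortened. So the sequences satisfying~\eqref{eq:freeze} form an infinite, finitely branching tree. By K\"onig's lemma, some infinite run satisfies~\eqref{eq:freeze} for every $T$. The reserve is non-increasing, so it is at least $x/(2\beta-1)$ throughout this run. Together with Theorem~\ref{thm:spe}, we obtain our main result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, a secure escrow with pot $P$ for a good of price $x$ exists if and only if
\[
(2\beta-1)\,P\ge x .
\]
Every secure escrow has an infinite run on which its reserve never falls below $x/(2\beta-1)$. Both necessary conditions hold even if security is required in just one programmable environment.
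\end{theorem}

In particular, no terminating escrow in this model is secure, whether or not it satisfies the Axiom of Incentives of~\cite{goharshady}. Adding a deadline to the freezing escrow breaks it, however distant the deadline is. For $\beta=1$, the smallest pot is $x$, and the optimal freezing escrow is Nakamoto's proposal. Any additional deposit makes Theorem~\ref{thm:all} applicable.

\paragraph{Assumptions} We close by explaining what the results depend on:
\begin{compactitem}
\item \textbf{Termination.} Our results do not contradict~\cite{goharshady} under its axioms. For $\beta=1$ and $d>0$, the freezing escrow satisfies the axioms of Phases, Agreement, Incentives and Boundedness, where yielding means agreeing with the other side. It satisfies Liveness in the sense of~\eqref{eq:never}: a best-responding party almost surely does not leave it open forever. Only Termination is dropped, and an honest sale still ends in round~4.

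\item \textbf{Patience.} This is a strong requirement, and Theorem~\ref{thm:main} shows that our model cannot do without it. Exponential discounting of idle coins, however slow, gives $\beta=0$. No escrow in the model is then secure against sufficiently wealthy parties.

\item \textbf{Control of Keys.} A party can make yielding expensive but cannot make it impossible. Under the absolute commitments of~\cite{has}, Bob could simply delete that move. The escrow must therefore take its calls from keys held by the parties, and not from proxy contracts. Keys confined to trusted hardware are outside our model; see~\cite{ck} for countermeasures.

\item \textbf{Ground Truth.} As in~\cite{goharshady}, both parties know whether the good was delivered. We make no claim about sincere disagreements, in which two honest parties could wait for each other forever.

\item \textbf{Scope of the Lower Bound.} The buyout attack uses large wallets and the rounds before the first call. We have not proved the bound for escrows that use randomness, collect further deposits, or inspect other contracts. The freezing escrow needs none of these features.
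\end{compactitem}

\section{Conclusion}
We asked whether the impossibility of two-party escrow survives when disputes have no deadline. For risk-neutral parties who both observe the delivery and keep control of their keys, the answer in our model depends on the long-run value $\beta$ of locked money. If $\beta\le1/2$, no escrow is secure. If $\beta>1/2$, a contract with a single function is secure against all auxiliary contracts and all finite fortunes, and the optimal pot is exactly $x/(2\beta-1)$. With any larger pot and any positive chance of honesty, every Nash equilibrium gives the parties the expected payoffs of honest trade.

\end{document}
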